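# A Fatou Condition for Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real function on $A\times B$ that is upper semicontinuous on the compact space $A$, the minimax theorem of Ruiz Galán is extended: its concavity hypothesis may be checked on *Fatou sets* instead of finite subsets of $B$. These sets need no topology and are defined by one-sided bounds and a sequential form of Fatou's lemma. The proof rests on a proper extension of the real-valued case of Mertens' minmax theorem. Pointwise criteria for Fatou sets are derived, and examples delimit the hypotheses.

*Keywords:* Minimax theorems, sup-convexlikeness, Fatou's lemma, countable compactness

*2020 Mathematics Subject Classification:* 49J35, 91A05, 28A20

**Contents**

1. Introduction
2. The minimax theorem
3. Pointwise criteria for Fatou sets
4. Application to countably compact spaces

## 1. Introduction

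Given nonempty sets $A$, $B$ and a function $\Phi:A\times B\to\mathbb R$, minimax theory looks for conditions ensuring that

$$\inf_{y\in B}\sup_{x\in A}\Phi(x,y)=\sup_{x\in A}\inf_{y\in B}\Phi(x,y).\tag{1}$$

Since the work of K. Fan [2] it has been known that no linear structure is needed, and M. Ruiz Galán [9] isolated the following weak substitutes for convexity. Let $\Delta_n$ be the unit simplex of $\mathbb R^n$. The function $\Phi$ is *inf-concavelike* on $A$ if for all $x_1,\dots,x_n\in A$ and $s\in\Delta_n$ some $x_0\in A$ satisfies

$$\inf_{y\in B}\sum_i s_i\Phi(x_i,y)\le\inf_{y\in B}\Phi(x_0,y).$$

It is *sup-convexlike* on $B$ if for all $y_1,\dots,y_m\in B$ and $t\in\Delta_m$ some $y_0\in B$ satisfies

$$\sup_{x\in A}\Phi(x,y_0)\le\sup_{x\in A}\sum_j t_j\Phi(x,y_j).$$

Replacing the last left-hand side by $\inf_y\sup_x\Phi(x,y)$ gives the slightly weaker *infsup-convexity*, due to A. Stefanescu [12] and so named by Ruiz Galán (see [10]). The main result of [9], Theorem 2.15 there, is the following.

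**Theorem 1.1 (Ruiz Galán).** *Let $A$ be compact and let $\Phi$ be upper semicontinuous on $A$ and sup-convexlike on $B$. If there is a finite $B_1\subset B$ such that $\Phi_{|A\times B_0}$ is inf-concavelike on $A$ for every finite $B_0$ with $B_1\subset B_0\subset B$, then (1) holds.*

The two variables are treated very differently here. Convexity is required once, but concavity is required of a whole family of finite restrictions, and this can fail although $\Phi$ itself is inf-concavelike [9, Example 2.14]. Finite restrictions also occur in all the equivalent conditions of [9, Theorem 2.20], where $B$ is compact too. Related conditions and characterizations can be found in [2, 3, 7, 10], and two-function and noncompact versions in [1].

The obstacle to using an infinite set $C\subset B$ is a possible gap between the numbers

$$w(C):=\sup_{n,\,s\in\Delta_n,\,x_i\in A}\ \inf_{y\in C}\sum_i s_i\Phi(x_i,y),\qquad v(C):=\inf_{m,\,t\in\Delta_m,\,y_j\in C}\ \sup_{x\in A}\sum_j t_j\Phi(x,y_j),$$

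which always satisfy $w(C)\le v(C)$. Two kinds of theorem close this gap. The first assumes that $\Phi$ is bounded and that iterated limits can be interchanged [11, 13]. For win-lose games, the sharp result of this kind excludes a copy of the "larger number game" [6]. The second is due to J.-F. Mertens [8] and is the work closest to ours. We quote it for real-valued functions.

**Theorem 1.2 (Mertens).** *Let $A$ and $B$ be compact and let $\Phi$ be upper semicontinuous on $A$, lower semicontinuous on $B$, and bounded above or below. Then $w(B)=v(B)$.*

In this paper we keep the compactness and upper semicontinuity assumed in Theorem 1.1, and introduce in Definition 2.3 the *Fatou sets* $C\subset B$. Apart from one-sided bounds, their definition involves only a sequence of points of $C$ and a sequence of measures on $A$. Theorem 2.4 states that $w(C)=v(C)$ for every Fatou set. Our main result, Theorem 2.5, follows from it: in Theorem 1.1 it suffices that every finite set lie in *some* Fatou set on which $\Phi$ is inf-concavelike. When $B$ itself is a Fatou set, (1) is therefore equivalent to inf-concavelikeness together with infsup-convexity. Example 2.6, in which $A$ is compact metrizable and $\Phi$ is bounded, is covered by our theorem but not by Theorem 1.1, Theorem 1.2 or the iterated limit theorems.

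Section 3 gives two criteria for Fatou sets that do not mention measures. For instance, if $\Phi$ is bounded on one side, it is enough that for each sequence $(y_n)$ in $C$ there be $y\in C$ with $\Phi(\cdot,y)\le\limsup_n\Phi(\cdot,y_n)$. In particular, Theorem 2.4 contains Theorem 1.2.

Section 4 specializes to functions that are bounded on one side and lower semicontinuous on a countably compact $B$, and shows that the assumptions are then sharp. This special case is close to Mertens' argument, and we do not claim priority for it. The new point is that the topology on $B$ can be replaced by the Fatou condition.

## 2. The minimax theorem

Compact spaces are nonempty and need not be Hausdorff. For such a space $A$, let $P(A)$ be the set of Borel probability measures that are inner regular with respect to closed sets. We shall use Lusin's theorem in this form: given $\mu\in P(A)$ and countably many real Borel functions, there are countably many disjoint closed sets of positive measure, with total measure one, on each of which all those functions are continuous.

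We begin with two preparatory facts. The first is standard; for Hausdorff spaces it follows from the weak$^*$ compactness of $P(A)$. We include a proof in order to avoid separation axioms.

**Lemma 2.1.** *Let $(\mu_i)$ be a net of Borel probability measures on a compact space $A$. There is $\mu\in P(A)$ such that*

$$\int f\,d\mu\ge\liminf_i\int f\,d\mu_i$$

*for every upper semicontinuous $f:A\to[-\infty,\infty)$.*

**Proof.** Let $\mathcal A$ be the algebra generated by the closed sets, and let $\lambda_0$ be a cluster point of the net in $[0,1]^{\mathcal A}$. By compactness and Zorn's lemma, among the finitely additive probabilities on $\mathcal A$ that majorize $\lambda_0$ on closed sets there is one, $\lambda$, whose restriction to closed sets is maximal.

Fix an open set $O\ne A$ and put

$$\lambda_1(E):=\inf\{\lambda((E\cap O)\setminus F):F\subset O\text{ closed}\},\qquad\delta:=\lambda_1(A).$$

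Then $\lambda_1$ is finitely additive, $\lambda_1\le\lambda$, and $\lambda_1$ vanishes on $A\setminus O$ and on the closed subsets of $O$. If $g$ is a nonnegative combination of indicators of closed sets, then $\{g>\max_{A\setminus O}g\}$ is a closed subset of $O$. Hence

$$\int g\,d\lambda_1\le p(g):=\delta\max_{A\setminus O}g.$$

The sandwich form of the Hahn–Banach theorem gives a linear functional $\lambda_2\le p$ on the $\mathcal A$-simple functions that majorizes $\lambda_1$ on all such $g$. It is a nonnegative finitely additive measure of mass $\delta$ carried by $A\setminus O$. The probability $\lambda-\lambda_1+\lambda_2$ majorizes $\lambda$ on closed sets and exceeds it by $\delta$ on $A\setminus O$. So $\delta=0$.

Thus $\lambda$ is inner regular with respect to closed sets on open sets, and hence on $\mathcal A$. By compactness it is countably additive. Its Borel extension $\mu$ belongs to $P(A)$, because the sets that can be approximated by closed sets from inside and by open sets from outside form a $\sigma$-algebra.

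Finally, if $g\ge f$ is upper semicontinuous and takes finitely many real values, then $\int g\,d\mu\ge\int g\,d\lambda_0\ge\liminf_i\int f\,d\mu_i$. The infimum of $\int g\,d\mu$ over these $g$ is $\int f\,d\mu$. □

**Lemma 2.2.** *Let $X$ be compact, let $\emptyset\ne X_0\subset X$, and let $\mathcal U$ be a family of upper semicontinuous functions $X\to[-\infty,\infty)$ that are finite on $X_0$. If every convex combination of members of $\mathcal U$ has nonnegative supremum on $X_0$, then some $\mu\in P(X)$ satisfies $\int u\,d\mu\ge0$ for all $u\in\mathcal U$.*

**Proof.** Let $u_1,\dots,u_m\in\mathcal U$ and $\varepsilon>0$. The convex hull of $\{(u_1(x),\dots,u_m(x)):x\in X_0\}$ meets $(-\varepsilon,\infty)^m$, since otherwise separation gives $t\in\Delta_m$ with $\sum_jt_ju_j\le-\varepsilon$ on $X_0$. So some finitely supported probability gives every $u_j$ an integral greater than $-\varepsilon$. Apply Lemma 2.1 to the resulting net. □

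From now on, unless stated otherwise, **$A$ is compact, $B$ is a nonempty set, and $\Phi:A\times B\to\mathbb R$ is upper semicontinuous on $A$**. We write $\Phi(\lambda,y):=\int\Phi(\cdot,y)\,d\lambda$. For a nonempty $C\subset B$ we use the following notation:

- $m_C(x):=\inf_{y\in C}\Phi(x,y)$;
- $P_C(A)$ is the set of $\lambda\in P(A)$ for which $m_C$ is $\lambda$-essentially bounded below;
- $H(C)$ is the set of uniform limits on $A$ of convex combinations of the functions $\Phi(\cdot,y)$, $y\in C$.

The members of $H(C)$ are real-valued and upper semicontinuous, and they majorize $m_C$.

**Definition 2.3.** A nonempty set $C\subset B$ is a *Fatou set* if:

(F1) $m_C$ is real-valued, and $\Phi$ is bounded above or bounded below on $A\times C$;

(F2) for every sequence $(y_n)$ in $C$ and every sequence $(\mu_k)$ in $P_C(A)$ there is $f\in H(C)$ such that

$$\int f\,d\mu_k\le\limsup_n\Phi(\mu_k,y_n)\qquad(k\ge1).$$

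The function $f$ may depend on the measures. Every nonempty finite set is a Fatou set: $\Phi$ is bounded above on it, and in (F2) we can take $f=\Phi(\cdot,y)$ for any $y$ that occurs infinitely often in $(y_n)$.

The next result is the core of the paper. The reduction to countably many points of $C$ and the final use of Fubini's theorem follow ideas of Mertens [8]. Since $C$ has no topology, we obtain the function to be integrated from a martingale. A family of Lagrange multipliers then turns the inequality in (F2) into an equality where this is needed.

**Theorem 2.4.** *If $C$ is a Fatou set, then $w(C)=v(C)$.*

**Proof.** Write $w=w(C)$ and $v=v(C)$. Both are finite by (F1), and we must show that $v\le w$.

*Step 1. There is a countable $C_0\subset C$ such that*

$$\inf_{y\in C_0}\sum_{i=1}^ns_i\Phi(x_i,y)\le w\qquad(n\ge1,\ x_i\in A,\ s\in\Delta_n).\tag{2}$$

For fixed $n$, the sets $\{(x,s):\sum_is_i\Phi(x_i,y)<w+1/n\}$, $y\in C$, form an open cover of the compact space $A^n\times\Delta_n$. Let $C_0$ collect the indices of one finite subcover for each $n$. Since zero weights are allowed, (2) follows.

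*Step 2. Measures on $A$.* Lemma 2.2, applied to the functions $\Phi(\cdot,y)-v$, gives $\mu\in P(A)$ with

$$\int f\,d\mu\ge v\qquad(f\in H(C)).\tag{3}$$

Choose disjoint closed sets $L_1,L_2,\dots$ (possibly finitely many) of positive measure and total measure one, on which $m_C$ and all $\Phi(\cdot,y)$, $y\in C_0$, are continuous. Choose $c_j\in\mathbb R$ with $\Phi\ge-c_j$ on $L_j\times C$.

For each $j$, take successively finer finite Borel partitions $\mathcal P_{j,0}=\{L_j\},\mathcal P_{j,1},\dots$ of $L_j$ such that, for each $y\in C_0$, the largest oscillation of $\Phi(\cdot,y)$ on a cell of $\mathcal P_{j,n}$ tends to $0$ as $n\to\infty$. Let $\mathcal E$ be the countable family of all cells of positive measure. For $E\in\mathcal E$, let $\mu_E$ be the normalized restriction of $\mu$ to $E$.

For $a\in L_j$, let $E_n(a)$ be the cell of $\mathcal P_{j,n}$ containing $a$. The Borel set $A_0$ of those $a\in\bigcup_jL_j$ whose cells all belong to $\mathcal E$ has measure one. For $a\in A_0$, Lemma 2.1 gives $\lambda_a\in P(A)$ such that

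$$\int f\,d\lambda_a\ge\liminf_n\int f\,d\mu_{E_n(a)}\tag{4}$$

for every upper semicontinuous $f$.

Suppose $a\in A_0\cap L_j$, $y\in C_0$ and $\varepsilon>0$. The closed set $\{x\in L_j:|\Phi(x,y)-\Phi(a,y)|\le\varepsilon\}$ contains $E_n(a)$ for large $n$, so by (4) it has $\lambda_a$-measure one. Hence $\lambda_a\in P_C(A)$, and $\Phi(\lambda_a,y)=\Phi(a,y)$ for $y\in C_0$. Now (2) gives

$$\inf_{y\in C}\sum_{i=1}^ns_i\Phi(\lambda_{a_i},y)\le w\qquad(n\ge1,\ a_i\in A_0,\ s\in\Delta_n).\tag{5}$$

*Step 3. A measure on a compactification of $C$.* Let

$$I:=\{\mu_E:E\in\mathcal E\}\cup\{\lambda_a:a\in A_0\}\subset P_C(A).$$

For $f\in H(C)$ put $z_f:=(\int f\,d\lambda)_{\lambda\in I}\in\mathbb R^I$, and write $z_y$ when $f=\Phi(\cdot,y)$. Let $Z$ be the closure of $\{z_y:y\in C\}$ in $[-\infty,\infty]^I$. It is compact, and each coordinate is bounded below on it.

On the vectors $z\in(-\infty,\infty]^I$ with $z(\mu_{L_j})\ge-c_j$ for all $j$, define

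$$\Theta(z):=-\sum_j2^{-j}\exp\bigl(-z(\mu_{L_j})-c_j\bigr)\in[-1,0].$$

This function is continuous, concave, and strictly increasing in each coordinate $z(\mu_{L_j})$. For finitely supported $\gamma:A_0\to[0,\infty)$, put

$$\Lambda_\gamma(z):=\Theta(z)+\sum_{\gamma(a)>0}\gamma(a)\bigl(z(\lambda_a)-w\bigr),\qquad\beta:=\sup_\gamma\inf_{y\in C}\Lambda_\gamma(z_y).$$

By (5), $-1\le\beta\le0$.

Every convex combination of the functions $\beta-\Theta(z)$ and $w-z(\lambda_a)$, $a\in A_0$, has nonnegative supremum on $\{z_y:y\in C\}$. This follows from the definition of $\beta$ when the first function has positive weight, and from (5) otherwise. Lemma 2.2 therefore gives $\nu\in P(Z)$ with

$$\int\Theta\,d\nu\le\beta,\qquad\int z(\lambda_a)\,d\nu(z)\le w\quad(a\in A_0).\tag{6}$$

Choose $\gamma_k$ with $\inf_{y\in C}\Lambda_{\gamma_k}(z_y)\ge\beta-2^{-k}$, and let $e_k:=\Lambda_{\gamma_k}-\beta+2^{-k}$. By continuity, $e_k\ge0$ on $Z$. By concavity and continuity, $e_k(z_f)\ge0$ for all $f\in H(C)$. Moreover, (6) gives $\int e_k\,d\nu\le2^{-k}$. Hence the Borel set

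$$Z_0:=\{z\in Z:e_k(z)\to0\}$$

has $\nu$-measure one.

*Step 4. Use of (F2).* Define

$$h(a,z):=\liminf_nz(\mu_{E_n(a)})\qquad(a\in A_0,\ z\in Z).$$

We claim that every $z\in Z_0$ satisfies

$$h(a,z)\le z(\lambda_a)\quad\text{for all }a\in A_0,\qquad\int_{A_0}h(a,z)\,d\mu(a)\ge v.\tag{7}$$

Fix $z\in Z_0$ and $a\in A_0$. Let $J\subset I$ be the countable set consisting of $\lambda_a$, all the $\mu_E$, and all $\lambda_{a'}$ with $a'$ in the support of some $\gamma_k$. Some sequence $(z_{y_n})$ converges to $z$ in the coordinates of $J$. By (F2), there is $f\in H(C)$ with $z_f\le z$ on $J$. Consequently,

$$0\le e_k(z_f)\le e_k(z)-\bigl(\Theta(z)-\Theta(z_f)\bigr).$$

Letting $k\to\infty$ gives $\Theta(z)\le\Theta(z_f)$. Strict monotonicity then forces $z(\mu_{L_j})=z_f(\mu_{L_j})\in\mathbb R$ for every $j$.

For all $j$ and $n$, the identity

$$\mu(L_j)\,z(\mu_{L_j})=\sum_{E\in\mathcal P_{j,n}\cap\mathcal E}\mu(E)\,z(\mu_E)$$

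holds for $z$, by continuity, and also with $z_f$ in place of $z$. Since $z_f(\mu_E)\le z(\mu_E)$ for each $E$, we conclude that

$$z(\mu_E)=\int f\,d\mu_E\qquad(E\in\mathcal E).\tag{8}$$

By (4) and (8), $h(a,z)\le\int f\,d\lambda_a\le z(\lambda_a)$. This is the first part of (7).

For the second part, fix any one $f\in H(C)$ satisfying (8). On each $L_j$ the function $f$ is bounded, and $a'\mapsto z(\mu_{E_n(a')})$ is its conditional expectation with respect to $\mathcal P_{j,n}$. The martingale convergence theorem gives $\int_{L_j\cap A_0}h(\cdot,z)\,d\mu=\int_{L_j}f\,d\mu$. By (F1), $h$ is bounded on one side, so we may sum over $j$. Then (3) completes the proof of (7).

*Step 5. Conclusion.* The function $h$ is measurable for the product $\sigma$-algebra, because each map $a\mapsto E_n(a)$ takes countably many values, each on a Borel set. As $h$ is bounded on one side, Tonelli's theorem, (7) and (6) give

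$$v\le\int_Z\int_{A_0}h\,d\mu\,d\nu=\int_{A_0}\int_Zh\,d\nu\,d\mu\le w.\qquad\square$$

We can now prove the main theorem.

**Theorem 2.5.** *Let $A$ be a compact space, let $B$ be a nonempty set, and let $\Phi:A\times B\to\mathbb R$ be upper semicontinuous on $A$. Assume that*

*(i) every finite subset of $B$ is contained in a Fatou set $C\subset B$ for which $\Phi_{|A\times C}$ is inf-concavelike on $A$, and*

*(ii) $\Phi$ is infsup-convex on $B$.*

*Then*

$$\inf_{y\in B}\max_{x\in A}\Phi(x,y)=\max_{x\in A}\inf_{y\in B}\Phi(x,y).$$

**Proof.** Let $\alpha$ be the left-hand side. We may assume $\alpha>-\infty$. Given a nonempty finite $B_0\subset B$, take $C\supset B_0$ as in (i). Using in turn (ii), Theorem 2.4 and (i), we obtain

$$\alpha\le v(C)=w(C)\le\max_{x\in A}\inf_{y\in C}\Phi(x,y)\le\max_{x\in A}\min_{y\in B_0}\Phi(x,y).$$

So the closed sets $\{x:\Phi(x,y)\ge\alpha\}$, $y\in B$, have the finite intersection property. A point common to all of them shows that the right-hand side is at least $\alpha$. The reverse inequality is always true. □

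Theorem 1.1 follows by taking finite sets $C$. The next example, part of which is modelled on [9, Example 2.14], shows that the extension is proper.

**Example 2.6.** Let $K$ be the one-point compactification, with added point $\infty$, of the disjoint union of the cubes $[0,1]^n$, $n\ge1$. Let $A$ be the disjoint union of $K$ and a further copy $T$ of $[0,1]$. This space is compact and metrizable.

Let $B:=[0,1]\cup\{b_1,b_2,\dots\}$, where the $b_n$ are new points. For $y\in[0,1]$, let $S_y\subset A$ consist of the point $y$ of $T$ and of all points of the cubes that have $y$ as a coordinate. Put

$$g:=1_{T\cup\{\infty\}},\qquad\Phi(\cdot,y):=g+1_{S_y}\quad(y\in[0,1]),\qquad\Phi(\cdot,b_n):=1+1/n.$$

Then $\Phi$ is bounded and upper semicontinuous on $A$, and $\Phi(\cdot,y)\ge g$ for every $y\in B$.

A point of $[0,1]^n$ lies in at most $n$ of the sets $S_y$, and a point of $T$ lies in exactly one. So a finite measure charges only countably many of these sets. Given $(\mu_k)$, there is therefore $y\in[0,1]$ with $\Phi(\mu_k,y)=\int g\,d\mu_k$ for all $k$. Hence $B$ is a Fatou set.

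The same observation gives $\inf_y\sum_is_i\Phi(x_i,y)\le1=\inf_y\Phi(\infty,y)$, so $\Phi$ is inf-concavelike. Every convex combination of the functions $\Phi(\cdot,y)$ exceeds $1$ somewhere on $T$, so $\Phi$ is sup-convexlike, with $y_0=b_n$ for large $n$. Thus Theorem 2.5 applies with $C=B$.

Theorem 1.1 does not apply. If a finite set $B_0$ contains at least two points of $[0,1]$, then $\max_x\min_{y\in B_0}\Phi(x,y)\le1$. But the uniform distribution on the corresponding points of $T$ gives more than $1$ against every $y\in B_0$.

Nor does Theorem 1.2 apply. For distinct $y_n\in[0,1]$ we have $\Phi(\cdot,y_n)\to g$ pointwise. Evaluating a convex combination at a point whose coordinates include all the $y\in[0,1]$ involved in it shows that every $f\in H(B)$ has supremum at least $1$ on the cubes. Since $g$ vanishes there, no $f\in H(B)$ lies below $g$. So no countably compact topology on $B$ makes $\Phi$ lower semicontinuous, even after arbitrary members of $H(B)$ are adjoined to $B$.

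Finally, for $x_m:=(y_1,\dots,y_m)$, the value $\Phi(x_m,y_n)$ is $1$ if $n\le m$ and $0$ otherwise. This is the larger number game, so iterated limits cannot be interchanged. □

When $B$ is itself a Fatou set, we obtain a characterization with no reference to restrictions of $\Phi$.

**Corollary 2.7.** *Let $A$ be compact, let $\Phi$ be upper semicontinuous on $A$, and let $B$ be a Fatou set. Then (1) holds if, and only if, $\Phi$ is inf-concavelike on $A$ and infsup-convex on $B$.*

**Proof.** Sufficiency is Theorem 2.5 with $C=B$. Conversely, we always have

$$\max_x\inf_y\Phi\le w(B)\le v(B)\le\inf_y\max_x\Phi.$$

Under (1) the four numbers coincide. The first equality is inf-concavelikeness and the last is infsup-convexity. □

## 3. Pointwise criteria for Fatou sets

To verify (F2) from pointwise information, we need a Fatou lemma for cluster points, which may be nonmeasurable. The following is a one-sided relative of Fremlin's subsequence theorem [4].

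**Lemma 3.1.** *Let $A$ be compact, let $\sigma\in P(A)$, and let $(f_n)$ be a sequence of real Borel functions. There is a subsequence $(f_{n_k})$ with the following property. If $f$ is a real Borel function, $U$ is a free ultrafilter on $\mathbb N$, and $f\le\lim_{k\to U}f_{n_k}$ outside a $\sigma$-null set, then $(f-f_{n_k})^+\to0$ in $\sigma$-measure.*

**Proof.** Enumerate the rationals as $q_1,q_2,\dots$. After a diagonal extraction, for every rational $q$ the indicators $1_{\{f_n\le q\}}$ converge weakly in $L^2(\sigma)$ to a Borel function $p_q:A\to[0,1]$.

Starting with $\mathcal P_0=\{A\}$, choose recursively $n_k>n_{k-1}$ and then a finite Borel partition $\mathcal P_k$ refining $\mathcal P_{k-1}$ so that, for $q\in\{q_1,\dots,q_k\}$:

- on each nonnull cell of $\mathcal P_{k-1}$, the conditional probability of $\{f_{n_k}\le q\}$ is within $1/k$ of the mean of $p_q$;
- $\{f_{n_k}\le q\}$ is a union of cells of $\mathcal P_k$;
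- the oscillation of $p_q$ on each cell of $\mathcal P_k$ is at most $1/k$.

Let $f$ and $U$ be as in the statement. We claim that $p_q=0$ almost everywhere on $\{f>q\}$. Otherwise there are an integer $r\ge1$ and a Borel set $Q$ of positive measure on which

$$p_q>2/r,\qquad q<f\le\lim_{k\to U}f_{n_k}.$$

Shrinking $Q$ by inner regularity, we may assume that it meets no null cell and that its intersection with every cell is closed. Put $G_k:=\{f_{n_k}\le q\}$. There is $k_0$ such that, for $k>k_0$, the set $G_k$ is a union of cells of $\mathcal P_k$ and has conditional probability at least $1/r$ in each cell of $\mathcal P_{k-1}$ that meets $Q$.

Call a decreasing sequence of cells $E_k\in\mathcal P_k$ a *branch*, and give the space of branches the image measure of $\sigma$. The set $Q'$ of branches all of whose cells meet $Q$ is closed and has positive measure. By compactness, each branch in $Q'$ is the branch of a point of $Q$. Since $Q'$ is the decreasing intersection of the cylinders determined by the cells meeting $Q$, there are $k_1\ge k_0$ and $E\in\mathcal P_{k_1}$ such that $Q'$ has conditional probability greater than $1-1/r$ given $E$.

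We construct $r$ random branches through $E$ from independent variables $\xi_k$, $k>k_1$, uniform on $[0,1)$. At step $k$, represent the subcells of the current cell of the $i$-th branch by consecutive subintervals of $[0,1)$. Their lengths are the conditional probabilities, and the subcells contained in $G_k$ come first. The $i$-th branch moves to the subcell whose interval contains the fractional part of $\xi_k+i/r$.

Each branch has the conditional law given $E$. Hence, with positive probability, all $r$ branches lie in $Q'$. Fix such an outcome and corresponding points $x_1,\dots,x_r\in Q$. For every $k>k_1$, one of the $r$ fractional parts is less than $1/r$, and so one of the $x_i$ lies in $G_k$. Thus, for some $i$, the set $\{k:x_i\in G_k\}$ belongs to $U$. This gives $\lim_{k\to U}f_{n_k}(x_i)\le q$, a contradiction.

The claim and weak convergence give $\sigma(\{f_{n_k}\le q<f\})\to0$ for every rational $q$. For rational $\varepsilon>0$ and $N\ge1$, the set $\{|f|\le N,\ f_{n_k}\le f-2\varepsilon\}$ is covered by the sets $\{f_{n_k}\le q<f\}$, with $q$ ranging over a fixed finite set of multiples of $\varepsilon$. The conclusion follows. □

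The second lemma passes from upper limits to cluster points, in the spirit of Grothendieck's compactness theorem [5].

**Lemma 3.2.** *Let $X$ be a second countable space, let $C$ be a nonempty set, and let $\Psi:X\times C\to\mathbb R$ be upper semicontinuous on $X$. Suppose that for every sequence $(y_n)$ in $C$ there is $y\in C$ with $\Psi(\cdot,y)\le\limsup_n\Psi(\cdot,y_n)$. Then, for every sequence $(y_n)$ and every free ultrafilter $U$, there is $y\in C$ with $\Psi(\cdot,y)\le\lim_{n\to U}\Psi(\cdot,y_n)$.*

**Proof.** Let $g:=\lim_{n\to U}\Psi(\cdot,y_n)$. For countable $D\subset X$, put

$$C_D:=\{y\in C:\Psi(\cdot,y)\le g\text{ on }D\}.$$

A subsequence of $(\Psi(\cdot,y_n))$ converges to $g$ on $D$, so the hypothesis gives $C_D\ne\emptyset$.

Fix a countable base $\mathcal O$ of nonempty open sets, and let $s(y):=(\sup_O\Psi(\cdot,y))_{O\in\mathcal O}$. By upper semicontinuity, $s(y)$ determines $\Psi(\cdot,y)$. Let $K_D$ be the closure of $s(C_D)$ in the compact metrizable space $[-\infty,\infty]^{\mathcal O}$. These sets decrease as $D$ grows. By the Lindelöf property, their intersection is already the intersection of countably many of them. So there is a countable $D_0$ with $K_D=K_{D_0}$ for every countable $D\supset D_0$. The nonempty compact set $K_{D_0}$ has a minimal element $s_0$ for the coordinatewise order.

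Given a countable $D\supset D_0$, choose $y'_n\in C_D$ with $s(y'_n)\to s_0$, and then $y_D\in C$ with $\Psi(\cdot,y_D)\le\limsup_n\Psi(\cdot,y'_n)$. Then $y_D\in C_D$ and $s(y_D)\le s_0$. Minimality gives $s(y_D)=s_0$. Hence the function $\Psi(\cdot,y_D)$ does not depend on $D$, and it lies below $g$ on every countable set. □

**Theorem 3.3.** *Let $A$ be compact and let $\Phi$ be upper semicontinuous on $A$. Let $C\subset B$ be nonempty, with $\Phi$ bounded above or below on $A\times C$. Then $C$ is a Fatou set under either of the following conditions:*

*(a) for every sequence $(y_n)$ in $C$, some cluster point of $(\Phi(\cdot,y_n))$ in $[-\infty,\infty]^A$ majorizes a member of $H(C)$;*

*(b) for every sequence $(y_n)$ in $C$, there is $y\in C$ with $\Phi(\cdot,y)\le\limsup_n\Phi(\cdot,y_n)$.*

**Proof.** Either condition excludes $\Phi(x,y_n)\to-\infty$ for fixed $x$, so (F1) holds.

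Let $(y_n)$ and $(\mu_k)$ be as in (F2). Put $\sigma:=\sum_k2^{-k}\mu_k$ and $f_n:=\Phi(\cdot,y_n)$. Passing to a subsequence can only decrease the upper limits in (F2), so we may assume that $(f_n)$ has the property in Lemma 3.1. We show that there are $f\in H(C)$ and a free ultrafilter $U$ with

$$f\le\lim_{n\to U}f_n\qquad\sigma\text{-almost everywhere}.\tag{9}$$

Under (a), this is immediate.

Under (b), take disjoint closed sets $L_j$ of total $\sigma$-measure one on which all the $f_n$ are continuous, and let $\pi:=(f_n)_n:A\to\mathbb R^{\mathbb N}$. Let $X$ be the disjoint union of the compact metrizable spaces $\pi(L_j)$. As in Mertens' method, we take maxima over fibres: for $\xi$ in the $j$-th summand, put

$$\Psi(\xi,y):=\max\{\Phi(x,y):x\in L_j,\ \pi(x)=\xi\}.$$

On that summand, $\{\Psi(\cdot,y)\ge c\}$ is the compact set $\pi(L_j\cap\{\Phi(\cdot,y)\ge c\})$. So $\Psi$ is upper semicontinuous on $X$. It inherits (b), because a supremum of upper limits is at most the upper limit of the suprema. Also, $\Psi(\pi(x),y_n)=f_n(x)$ for $x\in L_j$. For any free $U$, Lemma 3.2 gives $y\in C$ such that

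$$\Phi(x,y)\le\Psi(\pi(x),y)\le\lim_{n\to U}f_n(x)\qquad\Bigl(x\in\bigcup_jL_j\Bigr).$$

This proves (9).

By (9) and Lemma 3.1, a further subsequence satisfies $f\le\liminf_lf_{n_l}$ $\sigma$-almost everywhere. For each $k$ we have $\mu_k\ll\sigma$, and the $f_n$ have a common $\mu_k$-essential lower bound. Fatou's lemma gives

$$\int f\,d\mu_k\le\liminf_l\int f_{n_l}\,d\mu_k\le\limsup_n\Phi(\mu_k,y_n).\qquad\square$$

Suppose that $C$ is countably compact and that $\Phi$ is lower semicontinuous on $C$. A cluster point of $(y_n)$ is its limit along some free ultrafilter, so both (a) and (b) hold. This recovers Theorem 1.2.

Condition (a) also allows a cluster point to be improved upon by a mixture of points of $C$ when no single point does so. By Mazur's theorem, it holds whenever $\{\Phi(\cdot,y):y\in C\}$ is relatively weakly compact in $\ell^\infty(A)$. By [5], this is the case for bounded functions whose iterated limits can be interchanged. The Fatou set of Example 2.6 satisfies neither (a) nor (b).

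Two natural weakenings of our hypotheses are ruled out by the next example. One cannot use only discrete measures in (F2), and one cannot allow an arbitrarily small error in (b).

**Example 3.4.** Let $A:=[0,1]$. Let $B$ be the set of upper semicontinuous $y:[0,1]\to[0,1]$ with $\int_0^1y\ge1/2$, and put $\Phi(x,y):=y(x)$.

Every countable set is missed by a closed set of Lebesgue measure at least $1/2$. Hence $\Phi$ is inf-concavelike, (F2) holds for countably supported measures, and $\max_x\inf_y\Phi=0$. The constant $1/2$ shows that $\Phi$ is sup-convexlike and that $\min_y\max_x\Phi=1/2$. So (1) fails.

Now let $(y_n)$ be a sequence in $B$, let $g:=\limsup_ny_n$, and let $0<\varepsilon<1$. Then $\int_0^1g\ge1/2$. Choose a closed set $F$ of measure at least $1-\varepsilon/2$ on which $g$ is continuous. The function $y:=(1-\varepsilon)g1_F+\varepsilon$ is upper semicontinuous, takes values in $[0,1]$, and has integral at least $(1+\varepsilon^2)/2$. Thus $y\in B$ and $y\le g+\varepsilon$. □

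## 4. Application to countably compact spaces

We first remove the finite restrictions from [9, Theorem 2.20] for functions bounded on one side.

**Corollary 4.1.** *Let $A$ be compact, and let $\Phi:A\times B\to\mathbb R$ be upper semicontinuous on $A$ and bounded above or below. Assume that $B$ satisfies condition (b) of Theorem 3.3, as it does when $B$ is countably compact and $\Phi$ is lower semicontinuous on $B$. Then $\Phi$ has a saddle point if, and only if, it is inf-concavelike on $A$ and sup-convexlike on $B$.*

**Proof.** Applying (b) to a minimizing sequence shows that $\inf_y\max_x\Phi(x,y)$ is attained. Therefore (1) is equivalent to the existence of a saddle point, and infsup-convexity is equivalent to sup-convexlikeness. Apply Theorem 3.3 and Corollary 2.7. □

The one-sided bound cannot be omitted, even for separately continuous functions on compact metrizable spaces.

**Example 4.2.** Let $A=B:=\mathbb N\cup\{\infty,*\}$, where $\mathbb N=\{1,2,\dots\}$, $n\to\infty$, and $*$ is isolated. Put $R(n+1,n):=8^n=:-R(n,n+1)$ for $n\in\mathbb N$, and $R:=0$ elsewhere. Let $g:=2\cdot1_{\{1\}}$. For $x,y\ne*$, define

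$$\Phi(x,y):=R(x,y)+g(x)-g(y),\qquad\Phi(x,*):=1,\qquad\Phi(*,y):=-1,$$

and let $\Phi(*,*):=0$. This function is antisymmetric and separately continuous.

For $\mu:=\sum_n2^{-n}\delta_n$ we find

$$\Phi(\mu,1)=\Phi(\mu,\infty)=\Phi(\mu,*)=1,\qquad\Phi(\mu,n)=4^{n-1}+1\quad(n\ge2).$$

So every convex combination of the functions $\Phi(\cdot,y)$ has maximum at least $1=\max_x\Phi(x,*)$. Thus $\Phi$ is sup-convexlike and $\min_y\max_x\Phi=1$. By antisymmetry, it is inf-concavelike and $\max_x\min_y\Phi=-1$. □

The topological assumptions are exact as well. Say that a pair $(A,B)$ of nonempty topological spaces has *property* (M) if (1) holds for every bounded function that is upper semicontinuous and inf-concavelike on $A$, and lower semicontinuous and sup-convexlike on $B$. In this definition $A$ need not be compact.

**Theorem 4.3.** *Let $X$ be a nonempty $T_1$ space.*

*(i) $(A,X)$ has property (M) for every compact $A$ if, and only if, $X$ is countably compact.*

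*(ii) $(X,B)$ has property (M) for every countably compact $B$ if, and only if, $X$ is compact.*

**Proof.** Both "if" parts follow from Corollary 4.1.

Suppose that $X$ is not countably compact. Then it contains a closed discrete set of distinct points $y_0,y_1,\dots$. Let $(O_n)_{n\ge1}$ enumerate the finite unions of open intervals with rational endpoints and total length at most $1/2$. On $[0,1]\times X$, put

$$\Phi(x,y_0):=1/2,\qquad\Phi(x,y_n):=1-1_{O_n}(x)\quad(n\ge1),$$

and $\Phi:=1$ elsewhere. This function has the required semicontinuity.

Every finite subset of $[0,1]$ lies in some $O_n$. So $\Phi$ is inf-concavelike and $\sup_x\inf_y\Phi=0$. Every $\Phi(\cdot,y)$ has integral at least $1/2$. So $\Phi$ is sup-convexlike, with witness $y_0$, and $\inf_y\sup_x\Phi=1/2$. Hence $([0,1],X)$ fails (M), which proves (i). Interchanging the variables and changing the sign shows that $(X,[0,1])$ fails (M) too.

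It remains to treat in (ii) a space $X$ that is countably compact but not compact. We use the familiar transfinite form of the larger number game. Let $\{G_\eta:\eta<\kappa\}$ be a family of closed sets with the finite intersection property and empty intersection, with the cardinal $\kappa$ least possible. The closed sets $F_\xi:=\bigcap_{\eta<\xi}G_\eta$, $\xi<\kappa$, are nonempty and decreasing, and their intersection is empty. Countable compactness of $X$ forces $\kappa$ to have uncountable cofinality. Hence $B:=\kappa$, with the order topology, is countably compact.

Put $\Phi(x,\xi):=1_{F_\xi}(x)$. This function is upper semicontinuous on $X$. It is lower semicontinuous on $B$, because $\{\xi:x\in F_\xi\}$ is an initial segment and hence open. Every finite subset of $X$ is missed by some $F_\xi$, and any finitely many $F_\xi$ have a common point. So $\Phi$ is inf-concavelike and sup-convexlike, while the two sides of (1) are $1$ and $0$. □

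We close with a question that we have not been able to settle. For bounded $\Phi$, does Theorem 2.4 remain true if (F2) is replaced by the assumption that $\inf_{y\in C}\Phi(\mu,y)$ is attained for every $\mu\in P(A)$? Example 3.4 shows that attainment for countably supported measures is not enough.
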